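# Anytime Learning with Non-Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits and Markov decision processes (MDPs) in which the learner maximizes a possibly non-concave function of its average outcome along a single trajectory. The mean-variance bandit is a standard example. For every Lipschitz utility that is not quasi-concave, we show that the minimax regret is $\widetilde\Theta(T^{-1/3})$ when the horizon $T$ is known, whereas the optimal rate without a horizon is
$$\frac{1}{\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots}.$$
The lower bound needs only two arms. The matching algorithm works in unknown communicating MDPs and has the best possible universal constant, $\ln 2$. Moreover, its average outcome converges almost surely to a global maximizer for every continuous utility.

## 1 INTRODUCTION

In many sequential decision problems, performance is not a sum of rewards. Each round produces an outcome $Y_t\in[0,1]^d$, and the learner is scored by $U(\bar Y_t)$, where $\bar Y_t$ is the average outcome so far and $U$ is a known utility. This model covers risk, fairness and coverage objectives, as well as any function of the empirical state-action frequencies. The regret is the gap between $U(\bar Y_t)$ and the best long-run utility. An algorithm is *anytime* if it is not told when it will be evaluated.

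The concave case is well understood. Polynomial rates are known for bandits (Agrawal and Devanur, 2014; Berthet and Perchet, 2017) and for communicating MDPs (Cheung, 2019), and they can be attained without knowing the horizon. The reason is that an average of nearly optimal points is nearly optimal, so the learner can revise its plan whenever its estimates change.

Without concavity, revising a plan can itself be costly. Sani et al. (2012) observed this for the mean-variance bandit, where alternating between two equally good arms gives their confidence-bound algorithm constant worst-case regret. They obtained the rate $T^{-1/3}$ with an explore-then-commit rule tuned to the horizon $T$, and Vakili and Zhao (2016) proved that this order is minimax optimal. Doubling tricks (see Besson and Kaufmann, 2018) do not remove the need to know $T$, because the utility does not decompose over phases.

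This leaves two questions. *Can an anytime learner converge to the global optimum of an arbitrary continuous utility? What is its best worst-case rate?* To our knowledge both are open, the second even for the mean-variance bandit with two arms. We answer both.

### 1.1 Contributions

Let $\lambda(t)=\ln t\cdot\ln\ln t\cdots$ be the product of the iterated logarithms of $t$ that exceed one.

In Section 3, we prove that no anytime algorithm has worst-case regret $o(1/\lambda(t))$ when $U$ is Lipschitz and not quasi-concave (Theorem 1). For the same utilities, the minimax regret at a known horizon is $\widetilde\Theta(T^{-1/3})$ (Theorem 2). Section 4 explains this gap.

In Section 5, we give an anytime algorithm with regret at most $(\ln2+o(1))L/\lambda(t)$ for $L$-Lipschitz utilities (Theorem 3). The leading term does not depend on the dimension, the size of the MDP or its diameter, and $\ln 2$ cannot be replaced by a smaller universal constant. The same algorithm converges almost surely for every continuous utility.

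We then study when faster guarantees are possible. **(i)** Quasi-concave Lipschitz utilities admit a polynomial anytime rate (Theorem 4), so quasi-concavity is the exact boundary. **(ii)** Semialgebraic Lipschitz utilities admit a polynomial almost sure rate on each instance (Theorem 5). **(iii)** General Lipschitz utilities admit no almost sure rate at all (Theorem 6).

**Additional Related Works.** Cassel et al. (2018) give gap-dependent bounds for quasi-convex criteria, for which a single arm is optimal. Tatlı et al. (2025) treat distortion riskmetrics, whose optimum can be a mixture, by discretizing the simplex. Another line of work considers utilities of the *expected* occupancy measure. It obtains global guarantees under concavity (e.g., Lin et al., 2026) and stationarity guarantees without it (Barakat et al., 2023).

We borrow several tools. In pure exploration, Degenne and Koolen (2019) avoid mixing optimal allocations by sticking to one answer. Poiani et al. (2026) extend this by selecting a convergent sequence from shrinking candidate sets, and our Lemma 4 is their one-dimensional rule composed with a space-filling curve. Our tracking step is that of Blackwell (1956). Random offsets in a schedule are standard in online search (Kao et al., 1996), and iterated logarithms also arise in unbounded search (Bentley and Yao, 1976).

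## 2 PRELIMINARIES

**Mathematical Background.** Norms, distances and Lipschitz constants refer to $\ell_\infty$ unless marked otherwise. A function is *quasi-concave* if its superlevel sets are convex. We define $\lambda(t)=1$ on $[1,e]$ and $\lambda(t)=\ln t\cdot\lambda(\ln t)$ for $t\ge e$. We also write
$$\psi(v)=\min\{v,1-v\},\qquad \Psi(v)=\int_0^v\frac{\psi(u)}{u}\,du,\qquad v\in[0,1].$$
The function $\Psi$ is increasing and concave with $\Psi(1)=\ln 2$, and $v\ln2\le\Psi(v)\le v$.

**Learning Model.** Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a known continuous utility $U:[0,1]^d\to\mathbb R$. In round $t$, the learner observes $s_t$ and plays $a_t$. It then observes $(s_{t+1},Y_t)$, drawn from an unknown law that depends only on $(s_t,a_t)$. We write $P(\cdot|s,a)$ for the transition kernel and $\mu(s,a)$ for the mean outcome. There are no resets, and algorithms may randomize.

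The *diameter* of an MDP is the maximum over $s,s'$ of the least expected time needed to reach $s'$ from $s$. The MDP is *communicating* if its diameter is finite. We denote by $\mathcal M_D$ the MDPs of diameter at most $D$, and by $\mathcal B_K$ the $K$-armed bandits, i.e., the MDPs with one state and $K$ actions.

**Regret.** Let $\Omega$ be the set of distributions $\omega$ on $\mathcal S\times\mathcal A$ such that $\sum_a\omega(s',a)=\sum_{s,a}\omega(s,a)P(s'|s,a)$ for all $s'$. Define
$$\mathcal X=\Big\{\sum_{s,a}\omega(s,a)\mu(s,a):\omega\in\Omega\Big\},\qquad U^\star=\max_{\mathcal X}U,\qquad \mathcal X^\star=\operatorname*{argmax}_{\mathcal X}U.$$
By the strong law for martingales, under any algorithm all limit points of $\bar Y_t$ lie in $\mathcal X$ almost surely. Hence no algorithm beats $U^\star$ in the long run. The regret, and its worst case over a class $\mathcal C$, are
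$$r_t=U^\star-U(\bar Y_t),\qquad R_t(\mathcal C)=\sup_{M\in\mathcal C}\mathbb E_M[r_t].$$

## 3 LOWER BOUND

### 3.1 Utilities That Are Not Quasi-Concave

A utility fails to be quasi-concave exactly when, somewhere on a segment $[b_0,b_1]$, it drops below its values at both endpoints. Our two-armed hard instances use only mixtures of two outcome laws with means $b_0$ and $b_1$, and these laws can be chosen freely.

**Examples.** For a scalar reward $X_t\in[0,1]$, let $Y_t=(X_t,X_t^2)$ and $U(y)=\beta y_1-(y_2-y_1^2)$, with $\beta\ge0$. This is the mean-variance criterion. Take two reward laws with equal utility whose means differ by $\Gamma\neq0$. Mixing them with weight $p$ lowers the utility by $p(1-p)\Gamma^2$, so our lower bounds apply to mean-variance bandits for every $\beta$. Another example is $U(y)=\|y\|_\infty$ with $d\ge2$, which rewards excelling at any one of $d$ tasks.

### 3.2 Regret Lower Bound

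**Theorem 1 (Anytime Lower Bound).** *Let $U$ be Lipschitz and not quasi-concave. There is $c>0$ such that every algorithm satisfies*
$$\liminf_{n\to\infty}\sum_{n\le t\le e^n}\frac{R_t(\mathcal B_2)}{t}\ge c\qquad\text{and}\qquad\limsup_{t\to\infty}\lambda(t)R_t(\mathcal B_2)\ge c.\tag{1}$$
*For $U(y)=L\|y\|_\infty$ on $[0,1]^K$, the same inequalities hold on $\mathcal B_K$ with $c=(1-1/K)L\ln2$.*

The bound has to involve many times $t$, because the regret can be much smaller at any single time announced in advance.

**Theorem 2 (Known Horizon).** *Let $U$ be Lipschitz. An algorithm that knows $T$ can achieve $R_T(\mathcal M_D)=O(T^{-1/3}\ln T)$ for every $D$. If $U$ is not quasi-concave, every such algorithm has $R_T(\mathcal B_2)=\Omega(T^{-1/3})$.*

The lower bounds are proved in Appendix A, and the upper bound in Appendix C.

## 4 ON THE COST OF CHANGING TARGET

The rate $1/\lambda$ comes from a time scale on which one exponentiation takes one unit. For $t\ge1$, let
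$$\Lambda(t)=\int_1^t\frac{d\tau}{\tau\lambda(\tau)},\qquad \Phi(t)=\Lambda(t)+\sqrt{\Lambda(t)}.$$

**Lemma 1 (Time Scale).** *The following statements hold.*

*(i) $\Lambda(e^t)=\Lambda(t)+1$ for $t\ge1$.*

*(ii) $1\le\lambda(t)/\lambda(\tau)\le(\ln t/\ln\tau)^2$ for $e\le\tau\le t$. In particular, $\lambda(t)\le\ln^2t$ for $t\ge e$.*

*(iii) $\Phi(t)-\Phi(t^{1/3})\to0$, and $\Phi(t)-\Phi(\ln^9t)\ge1$ for all large $t$.*

### 4.1 Failure of Plug-in Rules and of Doubling

We describe the obstacle informally. Suppose that two nearly tied optima are separated by a valley of $U$. If the learner switches between them at time $t$, its average outcome crosses the valley, and the regret is constant for about $t$ rounds. A plug-in rule can switch infinitely often at an exact tie. A doubling trick can switch in every phase.

Never switching also fails, since at time $n$ the learner cannot resolve a gap much smaller than $n^{-1/2}$. It can, however, randomize the time of the correction. If it aims for regret about $1/\ln t$, it can tolerate such a gap until a time exponential in a power of $n$. The constant cost of one crossing can then be spread over a window of $\Lambda$-length about one, which gives $1/\lambda(t)$.

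## 5 AN OPTIMAL FRAMEWORK

### 5.1 Tracking with Randomly Delayed Targets

Time is divided into epochs. Epoch $k$ consists of $k$ blocks of $k$ rounds and ends at time $t_k=\sum_{j\le k}j^2\in[k^3/3,k^3]$. Each epoch has a *target* $x_k\in[0,1]^d$.

> **Algorithm 1.** Set $Z=0$. In each epoch $k=1,2,\dots$:
>
> 1. Play uniformly random actions in the first block.
> 2. Compute the empirical model $(\hat P_k,\hat\mu_k)$, with arbitrary valid entries for unvisited pairs. Choose a target $x_k$.
> 3. In each remaining block, run an optimal $k$-step policy of the empirical model for the scalar reward $\langle Z,\hat\mu_k(s,a)\rangle$.
>
> After each block, including the first, add $kx_k$ to $Z$ and subtract the outcomes of that block.

Let $\hat{\mathcal X}_k$ be the polytope of expected $k$-step average outcomes attainable in the empirical model from a fixed state. Define
$$\varepsilon_k=\frac{1+\ln k}{k},\qquad g(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle,$$
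$$\mathrm{err}_k=\max_{s,a}\max\big\{\|\hat P_k(\cdot|s,a)-P(\cdot|s,a)\|_1,\ \|\hat\mu_k(s,a)-\mu(s,a)\|\big\}.$$
The next two lemmas hold in every $M\in\mathcal M_D$ and for any rule that chooses targets from the past. In the analysis of Algorithm 1, $C$ denotes constants that depend only on $|\mathcal S|,|\mathcal A|,d,D$.

**Lemma 2 (Estimation).** *There is an event $G_k$, determined by $(\hat P_k,\hat\mu_k)$ and of probability at least $1-Ck^{-6}$, on which:*

*(i) both $\mathrm{err}_k$ and the Hausdorff distance between $\hat{\mathcal X}_k$ and $\mathcal X$ are at most $\varepsilon_k$;*

*(ii) for all $\|\theta\|_1\le1$ and all initial states, an empirically optimal $k$-step policy for $\langle\theta,\hat\mu_k\rangle$ has true expected total reward at least $kg(\theta)-C\ln k$.*

**Lemma 3 (Tracking).** *Let $\delta_j=\operatorname{dist}(x_j,\mathcal X)$. Let $\bar x_k$ and $\bar\delta_k$ be the averages of $x_j$ and $\delta_j$ over $j\le k$ with weights $j^2/t_k$. With probability at least $1-Ck^{-2}$, every round $t$ of epoch $k$ satisfies*
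$$\|\bar Y_t-\bar x_k\|\le C(\varepsilon_k+\bar\delta_k).$$

It therefore suffices to choose targets whose *average* is good.

**Candidates.** Let $\operatorname{osc}(\varepsilon)=\max\{|U(x)-U(y)|:\|x-y\|\le\varepsilon\}$, and define the non-empty compact set
$$\mathcal C_k=\Big\{x\in[0,1]^d:\ \operatorname{dist}(x,\hat{\mathcal X}_k)\le\varepsilon_k,\ \ U(x)\ge\max_{\hat{\mathcal X}_k}U-\operatorname{osc}(\varepsilon_k)\Big\}.$$
Fix a continuous surjection $\gamma:[0,1]\to[0,1]^d$. The *candidate* of epoch $k$ is the first point of $\mathcal C_k$ along this curve, $z_k=\gamma(\min\gamma^{-1}(\mathcal C_k))$.

**Lemma 4 (Convergent Candidates).** *On $G_k$,*
$$\operatorname{dist}(z_k,\mathcal X)\le2\varepsilon_k,\qquad U(z_k)\ge U^\star-2\operatorname{osc}(\varepsilon_k).\tag{2}$$
*Moreover, $z_k$ converges almost surely to $x^\star=\gamma(\min\gamma^{-1}(\mathcal X^\star))\in\mathcal X^\star$.*

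**Delays.** Draw $u$ uniformly from $[0,1)$, once. Epoch $k\ge2$ is an *update epoch* if $(\Phi(t_{k-1}),\Phi(t_k)]$ contains a point of $u+\mathbb Z$. The *delayed rule* sets $x_k=z_k$ in the first epoch and in update epochs, and $x_k=x_{k-1}$ otherwise. It uses neither a horizon nor the diameter.

**Theorem 3.** *Algorithm 1 with the delayed rule has the following guarantees.*

*(i) For every continuous $U$ and every communicating MDP, almost surely $\bar Y_t\to x^\star$, and hence $r_t\to0$.*

*(ii) If $U$ is $L$-Lipschitz, then for every $D$,*
$$\limsup_{t\to\infty}\lambda(t)R_t(\mathcal M_D)\le L\ln2.$$

**Proof Sketch of Theorem 3.** The targets converge to a single maximizer, so their average does too. This gives (i). For (ii), updates are so rare that at most two targets have non-negligible weight at time $t$. They are still frequent enough that both targets were computed after time $(\ln t)^9$, up to a constant factor, which makes their errors $o(1/\lambda(t))$. If the last update occurred at time $\alpha t$, mixing the two targets costs at most $L\psi(\alpha)$. The density of $\alpha$ is about $1/(\alpha\lambda(t))$, so the expected cost is about $L\Psi(1)/\lambda(t)$. The full proof is in Appendix C.

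### 5.2 When Faster Rates Are Possible

**When $U$ is quasi-concave.** Here no delay is needed.

**Theorem 4.** *If $U$ is Lipschitz and quasi-concave, the rule $x_k=z_k$ gives $R_t(\mathcal M_D)=O(t^{-1/4}\ln t)$ for every $D$.*

We have not optimized this exponent. Together with Theorem 1, it shows that a Lipschitz utility admits a polynomial anytime rate if and only if it is quasi-concave.

**When $U$ is semialgebraic.** For utilities such as mean-variance, each fixed instance can be learned at a polynomial rate. The constant below is random and depends on the instance, so there is no conflict with Theorem 1.

**Theorem 5.** *If $U$ is Lipschitz and semialgebraic, some target rule gives $|r_t|=O(t^{-1/3}\ln t)$ almost surely in every communicating MDP.*

**The general case.** Without such structure, Theorem 3(i) cannot be given a rate.

**Theorem 6.** *There is a $1$-Lipschitz utility on $[0,1]^2$ with the following property. For every algorithm and every positive sequence $\rho_t\to0$, there is a two-armed bandit in which $r_t=O(\rho_t)$ fails with positive probability.*

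## 6 FUTURE WORK

Our results are statistical and asymptotic. Computing $z_k$ requires global optimization of $U$. The lower-order terms in Theorem 3 vanish very slowly, and uniform exploration makes them exponential in $D$. It would be useful to make this dependence polynomial. Finally, $\ln2$ is the optimal constant over all Lipschitz utilities, but we have not determined the optimal constant for each individual utility.

# Supplementary Material

## A Proofs of the Lower Bounds

In a bandit, define the pseudo-regret $\tilde r_t=U^\star-U\big(t^{-1}\sum_{\tau\le t}\mu(a_\tau)\big)\ge0$. The vectors $Y_\tau-\mu(a_\tau)$ are martingale differences whose coordinates have variance at most $1/4$. For an $L$-Lipschitz $U$, this gives
$$\mathbb E|r_t-\tilde r_t|\le\tfrac L2\sqrt{d/t}.\tag{3}$$

### A.1 Two Tied Optima

Let $U$ be $L$-Lipschitz and not quasi-concave. Choose $b_0,b_1$ such that $f(p)=U((1-p)b_0+pb_1)$ satisfies $f(p_0)<\min\{f(0),f(1)\}$ for some $p_0\in(0,1)$. The function $f$ is $L$-Lipschitz.

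Fix outcome laws $\nu_0,\nu_1$ with means $b_0,b_1$. An arm *with parameter $p$* has law $(1-p)\nu_0+p\nu_1$. By data processing, the KL divergence between arms with parameters $p$ and $p'$ is at most that between the corresponding Bernoulli laws. It is therefore $O((p-p')^2)$ when the parameters stay away from $0$ and $1$.

**Lemma 5.** *There are $0<p_1<p_2<1$, a level $h=f(p_1)=f(p_2)$ and $\kappa>0$ such that*
$$f(p)\le h-\kappa\min\{p-p_1,\,p_2-p\}\quad\text{for all }p\in[p_1,p_2],$$
*and $\min\{f(p_1-\Delta),f(p_2+\Delta)\}\ge h+\kappa\Delta$ for all small $\Delta>0$.*

*Proof.* Let $N$ be the set where $f'$ does not exist or vanishes. Since $f$ is Lipschitz, $f(N)$ has measure at most $\int_N|f'|=0$. Pick $h\notin f(N)$ strictly between $f(p_0)$ and $\min\{f(0),f(1)\}$. Let $p_1$ and $p_2$ be the solutions of $f=h$ closest to $p_0$ on its left and on its right.

Then $f<h$ on $(p_1,p_2)$. Both derivatives exist and are non-zero, so $f'(p_1)<0<f'(p_2)$. For small $\kappa$, these derivatives give the inequalities near $p_1$ and $p_2$. Compactness gives the first inequality on the rest of the interval. ∎

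We write $\ell=p_2-p_1$.

### A.2 Proof of Theorem 1

Let $v_t^i$ be the fraction of the first $t$ pulls that are *not* on arm $i$.

**Lemma 6 (Cost of Crossing).** *Let $U$ be Lipschitz and $c_0>0$. Suppose that for each small $\eta>0$ there are $M_1,\dots,M_K\in\mathcal B_K$ such that:*

*(a) the laws of any given arm in any two of these bandits have KL divergence $O(\eta^2)$;*

*(b) in $M_i$, we have $\tilde r_t\ge c_0\,\psi((1-\eta)v^i_t)$ for all $t$.*

*Then (1) holds on $\mathcal B_K$ with $c=c_0(1-1/K)\ln2$.*

*Proof.* Fix a large $n$, and let $\eta=n^{-2/3}$ and $N=\lfloor e^n\rfloor$. Fix $i$ and put $\sigma_t=(1-\eta)v^i_t$. We claim that on every trajectory
$$\sum_{t=n}^N\frac{\psi(\sigma_t)}t\ge\Psi(\sigma_n)-\eta-\frac2n.\tag{4}$$

Suppose first that $\sigma_t>\eta$ throughout $[n,N]$. Since also $\sigma_t\le1-\eta$, we have $\psi(\sigma_t)\ge\eta$. The sum is then at least $\eta(n-\ln n)$, which exceeds $\ln2\ge\Psi(\sigma_n)$ for large $n$.

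Otherwise, $\sigma_\tau\le\eta$ for some $\tau\in[n,N]$. Pull counts never decrease, so $\sigma_{t+1}\ge\sigma_t\,t/(t+1)$. As $\psi$ is $1$-Lipschitz,
$$\Psi(\sigma_t)-\Psi(\sigma_{t+1})\le\int_{\sigma_tt/(t+1)}^{\sigma_t}\frac{\psi(v)}v\,dv\le\Big(\psi(\sigma_t)+\frac1t\Big)\frac1t.$$
Summing over $n\le t<\tau$ and using $\Psi(\sigma_\tau)\le\eta$ proves (4).

By (a), the chain rule and Pinsker's inequality, the laws of the first $n$ rounds in $M_i$ and $M_1$ are within total variation $O(\eta\sqrt n)=o(1)$. Since $\sum_iv^i_n=K-1$,
$$\frac1K\sum_i\mathbb E_{M_i}[v_n^i]\ge1-\frac1K-o(1).$$
Now combine this with (b), (4) and $\Psi(v)\ge v\ln2$. The errors from (3) add up to $O(\sum_{t\ge n}t^{-3/2})=o(1)$, so
$$\sum_{t=n}^N\frac{R_t(\mathcal B_K)}t\ge\frac1K\sum_i\sum_{t=n}^N\frac{\mathbb E_{M_i}[r_t]}t\ge c_0\Big(1-\frac1K\Big)\ln2-o(1).$$
This is the first inequality in (1). By Lemma 1(i), $\sum_{t=n}^N1/(t\lambda(t))\to1$. Hence some $t\in[n,N]$ has $\lambda(t)R_t(\mathcal B_K)\ge c-o(1)$, which gives the second. ∎

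*Proof of Theorem 1.* For the first claim, let $M_1$ have parameters $(p_1,p_2-\eta\ell)$ and let $M_2$ have parameters $(p_1+\eta\ell,p_2)$. Condition (a) holds, and $U^\star=h$ in both bandits. In $M_i$, the average parameter of the pulled arms lies in $[p_1,p_2]$, at distance $(1-\eta)v_t^i\ell$ from $p_i$. Lemma 5 thus gives (b) with $c_0=\kappa\ell$.

For $U=L\|\cdot\|_\infty$, fix $q\in(0,1)$. Arm $j$ returns either the $j$-th basis vector or zero. In $M_i$, it returns the basis vector with probability $q$ if $j=i$, and with probability $q(1-\eta)$ otherwise. Condition (a) holds, $U^\star=Lq$, and
$$\tilde r_t\ge Lq\big(1-\max\{1-v^i_t,\,(1-\eta)v^i_t\}\big)\ge Lq\,\psi((1-\eta)v^i_t).$$
Apply Lemma 6 and let $q\to1$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Let $\bar R=R_T(\mathcal B_2)+L\sqrt{d/T}$. By (3), $\bar R$ is positive and bounds $\mathbb E[\tilde r_T]$ in every two-armed bandit. Let $M_0$ have parameters $(p_1,p_2)$, and let $w$ be the fraction of the $T$ pulls on arm 2. Exchanging the roles of the arms if necessary, assume $\mathbb P_{M_0}(w\le1/2)\ge1/2$.

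Lemma 5 gives $\mathbb E_{M_0}[\psi(w)]\le\bar R/(\kappa\ell)$. Set $w_0=4\bar R/(\kappa\ell)$ and $E=\{w\le w_0\}$. By Markov's inequality, $\mathbb P_{M_0}(E)\ge1/4$.

Let $\Delta=(9\bar R+Lw_0)/\kappa$. We may assume that $\bar R$, and hence $\Delta$, is below a small constant, since otherwise the claim holds. Let $M_+$ have parameters $(p_1,p_2+\Delta)$. Its optimal value is at least $h+\kappa\Delta$. On $E$, the average parameter is within $w_0$ of $p_1$, so $\tilde r_T\ge\kappa\Delta-Lw_0=9\bar R$. Therefore $\mathbb P_{M_+}(E)\le1/9$.

The event $E$ is determined by the learner's randomness, the samples of arm 1, and the first $\lfloor w_0T\rfloor$ samples of arm 2. Pinsker's inequality gives
$$\tfrac14-\tfrac19\le O\big(\sqrt{w_0T\Delta^2}\big)=O\big(\sqrt{T\bar R^3}\big).$$
Thus $\bar R=\Omega(T^{-1/3})$, and the same holds for $R_T(\mathcal B_2)$. ∎

### A.4 Proof of Theorem 6

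We use a category argument in the spirit of Dembo and Peres (1994). Enumerate the rationals of $(0,1)$ as $q_1,q_2,\dots$, and set $\varphi(p)=\sum_{i:q_i<p}2^{-i}$ for $p\in[0,1]$. Let $F$ be the closure of the graph of $\varphi$, and let $U(y)=-\operatorname{dist}(y,F)$.

In the bandit with index $p$, the outcome is $(B_t,\mathbf 1\{a_t=2\})$, where $B_t$ is Bernoulli$(p)$ for both arms. Then $U^\star=0$ and $r_t=\operatorname{dist}(\bar Y_t,F)$ for every $p$. Any event determined by finitely many rounds has a probability that is continuous in $p$.

Suppose that $r_t=O(\rho_t)$ almost surely for every $p$. Then the sets
$$E_n=\big\{p:\ \mathbb P_p(r_t\le\sqrt{\rho_t}\text{ for all }t\ge n)\ge0.9\big\}$$
cover $[0,1]$. Each is closed, because the probability is a decreasing limit of continuous functions of $p$. By Baire's theorem, some $E_n$ contains a neighbourhood of a rational $q=q_i$.

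Let $J=2^{-i}$. No point of $F$ has its second coordinate in $(\varphi(q),\varphi(q)+J)$. Let $c$ be the midpoint of this interval, and let $w_t$ be the second coordinate of $\bar Y_t$. Choose $N\ge n$ such that $\sqrt{\rho_t}<J/4$ and $1/t<J/4$ for all $t\ge N$.

On the event in the definition of $E_n$, we have $|w_t-c|>J/4$ for all $t\ge N$. Since $|w_{t+1}-w_t|\le1/t$, the sequence $w_t$ stays on one side of $c$ from time $N$ on. Moreover, $r_t\to0$, and the first coordinate of $\bar Y_t$ tends to $p$ almost surely. So $w_t$ stays below $c$ if $p<q$, and above $c$ if $p>q$.

Hence $\mathbb P_p(w_N<c)$ is at least $0.9$ just to the left of $q$ and at most $0.1$ just to its right. This contradicts continuity in $p$. ∎

## B Helper Lemmas

### B.1 Proof of Lemma 1

(i) We have $\Lambda(e)=1$. The substitution $v=\ln\tau$ gives
$$\int_e^{e^t}\frac{d\tau}{\tau\ln\tau\,\lambda(\ln\tau)}=\Lambda(t).$$

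(ii) The function $\lambda$ is continuous and piecewise smooth. Let $Q(t)=t\lambda'(t)/\lambda(t)$ where it is defined. Then $Q=0$ on $(1,e)$, and $Q(t)=(1+Q(\ln t))/\ln t$ for $t>e$. So $0\le Q\le1$ on $(e,e^e)$, and inductively $0\le Q\le2/e$ beyond $e^e$. Consequently, $0\le Q(t)\le2/\ln t$ for $t>e$. Integrating $Q(t)/t$ proves the claim.

(iii) For $c>1$ and $\tau\ge e$, monotonicity of $\lambda$ gives $\Lambda(\tau^c)-\Lambda(\tau)\le\ln c/\lambda(\ln\tau)$. This implies the first claim. Taking $\tau=\ln t$ and using (i), it also gives, for large $t$,
$$\Lambda(t)-\Lambda(\ln^9t)\ge1-\frac{\ln9}{\ln\ln\ln t}.$$
The square-root term of $\Phi$ therefore increases by at least $(1-o(1))/(2\sqrt{\Lambda(t)})$ over the same interval. By (i), $\Lambda(t)=3+\Lambda(\ln\ln\ln t)\le3+\ln\ln\ln\ln t$. So this increase eventually exceeds $\ln9/\ln\ln\ln t$. ∎

### B.2 Proof of Lemma 2

Fix $\|\theta\|_1\le1$. Let $V_n$ and $\hat V_n$ be the optimal $n$-step values for the rewards $\langle\theta,\mu\rangle$ and $\langle\theta,\hat\mu_k\rangle$, in the true and the empirical model respectively. Write $\operatorname{sp}(V)=\max V-\min V$.

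**True values.** We first show that
$$\operatorname{sp}(V_n)\le D,\qquad|V_n(s)-ng(\theta)|\le D.\tag{5}$$
The first bound follows the argument of Jaksch et al. (2010). Rewards lie in an interval of length one. From $s$, one can travel to $s'$ and then follow the optimal policy from $s'$ for the remaining time. This loses at most $D$ in expectation relative to $V_n(s')$.

For the second bound, it suffices to show $\min V_n\le ng(\theta)\le\max V_n$. Take $\omega\in\Omega$ attaining $g(\theta)$. Starting from its state marginal and playing its induced policy earns $ng(\theta)$, so $ng(\theta)\le\max V_n$. Repeating the optimal $n$-step policy earns at least $\min V_n/n$ per round in the long run. The limit points of its expected state-action frequencies lie in $\Omega$, so $\min V_n\le ng(\theta)$.

**Concentration.** Let $H=\lceil2D\rceil+1$ and fix $(s,a)$. By Markov's inequality, from any state some policy tries $(s,a)$ within $H$ rounds with probability at least $1/2$. Uniform play therefore does so with probability at least $|\mathcal A|^{-H}/2$.

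For large $k$, the first $k$ exploration blocks contain at least $k^2/(4H)$ disjoint stretches of $H$ rounds. By Azuma's inequality, $(s,a)$ is sampled at least $k^2/C$ times, except with probability $e^{-k^2/C}$. Successive samples of $(s,a)$ are i.i.d. Apply Hoeffding's inequality with a union bound over pairs, coordinates and sample sizes up to $k^3$. For a constant $C_0$, this gives
$$\mathbb P\big(\mathrm{err}_k>C_0\sqrt{\ln k}/k\big)\le Ck^{-6}.$$
Let $G_k$ be the complementary event when $k$ exceeds a large constant $k_0$. For $k\le k_0$, let $G_k$ be empty and enlarge $C$.

**Perturbation.** For any $V$, we have $|(\hat P_k-P)V|\le\mathrm{err}_k\operatorname{sp}(V)$ entrywise. The Bellman recursion and (5) give, on $G_k$ and for $n\le k$,
$$\|\hat V_n-V_n\|\le n(1+D)\,\mathrm{err}_k\le C\sqrt{\ln k}.\tag{6}$$
The support function of $\hat{\mathcal X}_k$ at $\theta$ is $\hat V_k/k$, evaluated at the fixed initial state. The Hausdorff distance between compact convex sets is the largest difference of their support functions over $\|\theta\|_1\le1$. By (5) and (6), this is at most $C\sqrt{\ln k}/k$. Claim (i) follows for $k_0$ large enough.

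By (5) and (6), we also have $\operatorname{sp}(\hat V_n)\le C\sqrt{\ln k}$ for $n\le k$. Evaluate an empirically optimal policy in both models, one step at a time. Its true value is at least
$$\hat V_k(s)-k\,\mathrm{err}_k\Big(1+\max_{n\le k}\operatorname{sp}(\hat V_n)\Big)\ge kg(\theta)-C\ln k,$$
which proves (ii). ∎

### B.3 Proof of Lemma 3

Fix $k\ge2$, and number the blocks of the first $k$ epochs by $i=1,\dots,B$, where $B\le k^2$. Let $Z_i$ be the value of $Z$ after block $i$, and let $\xi_i=Z_i-Z_{i-1}$. Then $Z_B=t_k(\bar x_k-\bar Y_{t_k})$. Define
$$W_i=\sqrt{\|Z_i\|_2^2+k^4},\qquad\zeta_i=\langle Z_{i-1},\xi_i\rangle/W_{i-1}.$$
For a block in epoch $j$, we have $|\zeta_i|\le\|\xi_i\|_2\le j\sqrt d$. Concavity of the square root gives $W_i\le W_{i-1}+\zeta_i+d/2$. Hence
$$\|Z_B\|_2\le(1+d/2)k^2+\sum_i\zeta_i.$$

The exploration blocks, together with the epochs $j\le\sqrt k$, contribute at most $Ck^2$ to the sum. Consider any other block $i$, in epoch $j$. If $Z_{i-1}=0$, then $\zeta_i=0$. Otherwise let $\theta=Z_{i-1}/\|Z_{i-1}\|_1$, so that $\langle\theta,x_j\rangle\le g(\theta)+\delta_j$. The event $G_j$ is determined before the block starts, and on it Lemma 2(ii) gives
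$$\mathbb E[\zeta_i\mid\text{past}]\le\sqrt d\,(j\delta_j+C\ln j).$$

All $G_j$ with $j>\sqrt k$ hold, except with probability $Ck^{-2}$. By Azuma's inequality, the sum of the centred $\zeta_i$ over these blocks is at most $Ck^2\sqrt{\ln k}$, except with probability $k^{-2}$. Outside these events,
$$\|Z_B\|_2\le Ck^2\ln k+\sqrt d\sum_{j\le k}j^2\delta_j.$$
Divide by $t_k\ge k^3/3$. Finally, every $t$ in epoch $k$ satisfies $\|\bar Y_t-\bar Y_{t_k}\|\le k^2/t_k\le3/k$. ∎

### B.4 Proof of Lemma 4

On $G_k$, Lemma 2(i) gives $|\max_{\hat{\mathcal X}_k}U-U^\star|\le\operatorname{osc}(\varepsilon_k)$. Together with the Hausdorff bound, this implies (2) and $\mathcal X^\star\subseteq\mathcal C_k$.

By Borel–Cantelli, almost surely $G_k$ holds for all large $k$. Let $u_k=\min\gamma^{-1}(\mathcal C_k)$ and $u^\star=\min\gamma^{-1}(\mathcal X^\star)$. The inclusion gives $u_k\le u^\star$ eventually. By (2) and continuity, every limit point $u'$ of $(u_k)$ has $\gamma(u')\in\mathcal X^\star$, and so $u'\ge u^\star$. Thus $u_k\to u^\star$ and $z_k\to x^\star$. ∎

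## C Algorithm Analysis

### C.1 Proof of Theorem 3

**Almost sure convergence.** Since $\Phi(t)\to\infty$, there are infinitely many update epochs. Lemma 4 then gives $x_k\to x^\star$, so $\bar x_k\to x^\star$ and $\bar\delta_k\to0$. By Borel–Cantelli, the bound of Lemma 3 holds for all large $k$. Hence $\bar Y_t\to x^\star$.

**Only two targets matter.** Let $t$ lie in epoch $k$, and write $T=t_k$. All asymptotics below are uniform over $\mathcal M_D$. Let $m$ be the last epoch with $t_m\le\sqrt T$. For large $k$ we have $t_m\ge T^{1/3}$, so $\Phi(T)-\Phi(t_m)<1$ by Lemma 1(iii). There is therefore at most one update epoch $J\in(m,k]$.

Set $\alpha=t_{J-1}/T$ if $J$ exists, and $\alpha=0$ otherwise. The first $m$ epochs have total weight at most $T^{-1/2}$, so
$$\|\bar x_k-(\alpha x_m+(1-\alpha)x_k)\|\le T^{-1/2}.\tag{7}$$

**Both targets are accurate.** The last point of $u+\mathbb Z$ not exceeding $\Phi(t_m)$ is larger than $\Phi(t_m)-1$. By Lemma 1(iii), it is thus larger than $\Phi(\ln^9t_m)$. Hence $x_m=z_i$ for an epoch $i$ with $i^3\ge t_i>\ln^9t_m$. So both $x_m$ and $x_k$ are candidates from epochs at least $i_0=\lceil\ln^3t_m\rceil$.

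Consider the event that $G_j$ holds for all $j\ge i_0$ and that the bound of Lemma 3 holds in epoch $k$. Its complement has probability $O(i_0^{-5}+k^{-2})$, and $r_t\le L$ always. On this event, (2) gives
$$\min\{U(x_m),U(x_k)\}\ge U^\star-2L\varepsilon_{i_0},\qquad\bar\delta_k\le T^{-1/2}+2\varepsilon_{i_0}.$$
The point $\alpha x_m+(1-\alpha)x_k$ is within $\psi(\alpha)$ of one of the two targets. By (7) and Lemma 3,
$$r_t\le L\psi(\alpha)+CL(\varepsilon_{i_0}+\varepsilon_k+T^{-1/2}).$$
Now $\varepsilon_{i_0}=O(\ln\ln T/\ln^3T)$, while $\lambda(T)\le\ln^2T$. We conclude that
$$\mathbb E[r_t]\le L\,\mathbb E[\psi(\alpha)]+o(1/\lambda(T)).\tag{8}$$

**Expected cost of mixing.** Each $j\in(m,k]$ is an update epoch with probability $\Phi(t_j)-\Phi(t_{j-1})$, and these probabilities sum to less than one. Each of these epochs has length at most $k^2\le3T/k$. Therefore
$$\mathbb E[\psi(\alpha)]\le\int_{t_m}^T\psi(\tau/T)\,\Phi'(\tau)\,d\tau+\frac3k.$$
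The range $\tau\le T/\ln^3T$ contributes at most $1/\ln^3T$. On the remaining range, Lemma 1(ii) gives, uniformly in $\tau$,
$$\Phi'(\tau)=\frac{1+1/(2\sqrt{\Lambda(\tau)})}{\tau\lambda(\tau)}=\frac{1+o(1)}{\tau\lambda(T)}.$$
Substituting $v=\tau/T$, we obtain
$$\mathbb E[\psi(\alpha)]\le\frac{\Psi(1)+o(1)}{\lambda(T)}=\frac{\ln2+o(1)}{\lambda(T)}.$$
Together with (8) and $\lambda(t)\le\lambda(T)$, this proves (ii). ∎

### C.2 Proof of the Upper Bound in Theorem 2

Let $k=\lceil T^{1/3}\rceil$. First play only the exploration blocks of epochs $1,\dots,k$, which takes at most $k^2$ rounds, and compute $z_k$. The proof of Lemma 2 needed only the samples from these blocks, so (2) holds with probability at least $1-Ck^{-6}$.

Then run Algorithm 1 afresh with the constant target $z_k$. By Lemma 3, with probability $1-O(k^{-2})$, the average outcome of the remaining rounds is within $O(\varepsilon_k)$ of $z_k$. The first phase moves $\bar Y_T$ by at most $k^2/T$. Hence $\mathbb E[r_T]=O(\varepsilon_k+k^2/T)=O(T^{-1/3}\ln T)$. ∎

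### C.3 Proof of Theorem 4

Let $t$ lie in epoch $k$, and let $j_0=\lceil k^{3/4}\rceil$. With probability $1-O(k^{-2})$, all $G_j$ with $j\ge j_0$ hold, and so does the bound of Lemma 3.

By (2) and quasi-concavity, every convex combination of $z_{j_0},\dots,z_k$ then has utility at least $U^\star-2L\varepsilon_{j_0}$. The earlier epochs have total weight at most $3k^{-3/4}$. So $\bar x_k$ is within $3k^{-3/4}$ of such a combination, and $\bar\delta_k\le3k^{-3/4}+2\varepsilon_{j_0}$. Hence $\mathbb E[r_t]=O(k^{-3/4}\ln k)=O(t^{-1/4}\ln t)$. ∎

### C.4 Proof of Theorem 5

Let $\Theta$ be the set of parameters $\vartheta=(P,\mu)$ of communicating MDPs. It is semialgebraic, since being communicating depends only on the support of $P$. The graph of $\vartheta\mapsto\mathcal X^\star(\vartheta)$ is semialgebraic as well.

We use definable choice, $C^1$ cell decomposition and stratification (van den Dries and Miller, 1996, Section 4). They provide a semialgebraic map $\chi$ with $\chi(\vartheta)\in\mathcal X^\star(\vartheta)$, and a partition of $\Theta$ into finitely many $C^1$ submanifolds, called strata, with two properties:

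- The restriction of $\chi$ to each stratum is $C^1$.
- If a stratum meets the closure of a different stratum, then the latter has strictly larger dimension.

As in Cover (1973), we prefer the simplest hypothesis consistent with the data. In epoch $k$, consider the ball of radius $\varepsilon_k$ around $(\hat P_k,\hat\mu_k)$, in the norm defining $\mathrm{err}_k$. Among the strata that meet this ball, take one of least dimension. Pick a point $\vartheta_k$ of the intersection and set $x_k=\chi(\vartheta_k)$. If no stratum meets the ball, set $x_k=0$.

Let $\vartheta$ be the true parameter. Almost surely, for all large $k$, the ball contains $\vartheta$ and meets only strata whose closure contains $\vartheta$. By the second property, the chosen stratum is then the one containing $\vartheta$. By the first property, $\chi$ is Lipschitz on this stratum near $\vartheta$, so $\|x_k-\chi(\vartheta)\|=O(\varepsilon_k)$.

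Averaging gives $\|\bar x_k-\chi(\vartheta)\|+\bar\delta_k=O(\varepsilon_k)$. By Lemma 3 and Borel–Cantelli, $\|\bar Y_t-\chi(\vartheta)\|=O(t^{-1/3}\ln t)$ almost surely. Since $U$ is Lipschitz and $U(\chi(\vartheta))=U^\star$, the claim follows. ∎
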